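\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Pos}{Pos}
\DeclareMathOperator{\Herm}{Herm}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}
\newcommand{\fnorm}[1]{\bigl\lVert #1\bigr\rVert_2}
\newcommand{\opnorm}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\regret}{\mathcal{R}_T}

\title{Online learning of quantum objects via square roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

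\begin{document}
\maketitle

\begin{abstract}
Quantum states, effects, channels and strategies are all described by compact convex sets of positive semidefinite matrices.
Bansal, George, Ghosh, Sikora and Zheng showed that regularized follow-the-leader, with the von Neumann entropy, learns over such sets with regret of order $\sqrt{T}$.
We give a short, self-contained proof of their theorem.
It compares consecutive hypotheses through the Euclidean distance between their square roots, and its only tools are the spectral theorem, the Cauchy--Schwarz inequality and $\ln z\le z-1$.
It needs no Pinsker inequality, no data processing, no derivative of a matrix function and no argument that the hypotheses have full rank.
It also lowers the constant in the theorem from $4$ to $2\sqrt2$ and removes the assumption that the set contains a multiple of the identity.
\end{abstract}

\section{Introduction}

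Reconstructing an unknown quantum state takes a number of samples exponential in the number of qubits.
Predicting how the state responds to measurements can be far cheaper, and Aaronson, Chen, Hazan, Kale and Nayak~\cite{ACH18} showed that good predictions are possible even when an adversary picks the measurements one by one.
Bansal, George, Ghosh, Sikora and Zheng~\cite{BGG24} extended this to effects, channels, strategies and other objects by means of a single regret bound for sets of positive semidefinite matrices.
Their proof rests on several results in matrix analysis.
In this work we derive the same bound from two elementary inequalities.

\subsection{Online learning in the quantum setting}

An online learner plays $T$ rounds against an adversary.
In round $t$ it announces a hypothesis $\omega_t$ from a set $\cK$, is shown a loss function $f_t$, and pays $f_t(\omega_t)$.
It is judged by its \emph{regret}
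\begin{equation}
    \regret=\sum_{t=1}^T f_t(\omega_t)-\min_{\varphi\in\cK}\sum_{t=1}^T f_t(\varphi)\ .
\end{equation}
\emph{Regularized follow-the-leader} (RFTL) chooses the hypothesis that minimizes the linearized past losses plus a convex regularizer.
For quantum objects the regularizer is $-S$, where $S(X)=-\Tr(X\ln X)$ is the von Neumann entropy.

\subsubsection{Earlier proofs and related work}\label{sec:related}

The proof in~\cite{BGG24} follows the plan of~\cite{Haz16,ACH18}.
It shows that every hypothesis is positive definite, computes the Fr\'echet derivative of the entropy there, and uses first-order optimality to bound a Bregman divergence.
A generalized Pinsker inequality, obtained from Taylor's theorem and the data processing inequality, turns this into a bound on trace distance.
A second approach in the same paper pads the matrices to constant trace.
This allows the ordinary quantum Pinsker inequality to be used, but it keeps the other steps and changes both the algorithm and the diameter in the bound.

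The shortest earlier route that we know quotes the general analysis of RFTL for strongly convex regularizers~\cite{McM17,Ora19}, together with strong convexity of $-S$ in the trace norm, for which~\cite{BGG24} refer to Yu~\cite{Yu13}.
The second quotation then carries the difficulty.
Trace-norm strong convexity is usually obtained from second derivatives of spectral functions and convex duality (see~\cite{KST12}), or from the quantum Pinsker inequality (see~\cite{KR14} for states).
Schmitt~\cite{Sch26} recently derived an unnormalized Pinsker inequality with the sharp constant from Hein\"avaara's tracial joint spectral measures.
The related mirror descent algorithm can be analyzed through the Golden--Thompson inequality~\cite{HKS12,Sar26}, but on a general set $\cK$ its hypotheses differ from those of RFTL.

\subsubsection{Our setting}\label{sec:setting}

We work in the model of~\cite{BGG24}.
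The set $\cK$ of \emph{objects} is a nonempty, compact, convex set of positive semidefinite operators on a finite-dimensional complex Euclidean space $\cX$.
The losses have the form $f_t(X)=\ell_t(\inner{E_t}{X})$, where the \emph{co-object} $E_t$ is Hermitian and $\ell_t:\mathbb{R}\to\mathbb{R}$ is convex.
The adversary may choose $E_t$ and $\ell_t$ adaptively.

\subsection{Main results}

The following theorem is proved in Section~\ref{sec:proof}.

\begin{theorem}[Sublinear regret]\label{thm:main}
In the setting of Section~\ref{sec:setting}, suppose that $\Tr(X)\le A$ for all $X\in\cK$, that every $\ell_t$ is $B$-Lipschitz, and that $\opnorm{E_t}\le C$ for all $t$.
Let $D^2=\max_{\varphi,\varphi'\in\cK}\{S(\varphi')-S(\varphi)\}$.
Then RFTL (Algorithm~\ref{algo}) with any step size $\eta>0$ satisfies
\begin{equation}\label{eq:main}
    \regret\le\frac{D^2}{\eta}+2\eta AB^2C^2T\ .
\end{equation}
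If $A,B,C,D$ are positive, the choice $\eta=D/(BC\sqrt{2AT})$ gives
\begin{equation}\label{eq:tuned}
    \regret\le 2\sqrt2\,BCD\sqrt{AT}\ .
\end{equation}
If one of them is zero, then $\regret=0$ for every $\eta$.
\end{theorem}

This contains the main theorem of Bansal et al.~\cite[Theorem~1.2]{BGG24}, which bounds the regret of the same algorithm by $4BCD\sqrt{AT}$ under the further assumption that $\alpha I\in\cK$ for some $\alpha>0$.
At their step size $\eta=D/(2BC\sqrt{AT})$, the right-hand side of~\eqref{eq:main} is $3BCD\sqrt{AT}$.

They single out two challenges in proving such a bound.
We explain how each can be avoided.

\paragraph{Challenge \#1: The trace is not fixed.}
Pinsker's inequality concerns operators of equal trace, so an analysis in trace distance must first extend it.

\paragraph{Solution \#1: Compare square roots.}
We use the Frobenius distance between square roots in place of the trace distance.
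In this distance the concavity of the entropy has a lower bound that does not involve the traces at all.

\begin{lemma}[Entropy at a midpoint]\label{lem:mid}
For all positive semidefinite $P$ and $Q$,
\begin{equation}
    2S\Bigl(\frac{P+Q}{2}\Bigr)-S(P)-S(Q)\ge\frac12\fnorm{\sqrt P-\sqrt Q}^2\ .
\end{equation}
\end{lemma}

The same distance controls the change in a prediction.

\begin{lemma}[Change in a prediction]\label{lem:pred}
For all positive semidefinite $P$ and $Q$ and all Hermitian $E$,
\begin{equation}
    \bigl|\inner{E}{P-Q}\bigr|\le\Bigl(\sqrt{\inner{E^2}{P}}+\sqrt{\inner{E^2}{Q}}\Bigr)\fnorm{\sqrt P-\sqrt Q}\ .
\end{equation}
\end{lemma}

\paragraph{Challenge \#2: Differentiating the entropy.}
The first-order condition at a minimizer involves the gradient of $S$, which exists only at positive definite operators.
One has to compute this gradient and keep the minimizers off the boundary of the cone.
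The assumption $\alpha I\in\cK$ serves the latter purpose.

\paragraph{Solution \#2: Test the minimizer against one point.}
We use only the fact that the minimizer $\omega_t$ does at least as well as the midpoint $(\omega_t+\omega_{t+1})/2$.
This is a comparison of two function values, so it holds at any rank, and Lemma~\ref{lem:mid} applies to it directly.

\begin{remark}[Origin of the ingredients]
The individual ideas are classical.
The bound on relative entropy by the distance between square roots is well known (see Carlen and Lieb~\cite{CL14}), and we derive it as in the textbook proof of Klein's inequality~\cite{Car10}.
Kim and Ruskai~\cite{KR14} applied such a bound to the concavity of the entropy of states, and theirs is the closest precedent for Lemma~\ref{lem:mid}.
Lemma~\ref{lem:pred} is the factorization commonly used alongside the Powers--St{\o}rmer inequality~\cite{PS70}.
Comparison with a midpoint is familiar from Hilbert space projections and from Csisz\'ar's information projections~\cite{Csi75}, and telescoping the optimal values is standard for RFTL~\cite{McM17,Ora19}.
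The distance between square roots has also been used to track a learner's movement in classical games~\cite{SP26}.
Our contribution is the observation that these pieces alone prove the whole theorem.
\end{remark}

\subsubsection{Consequences for learning quantum objects}

All regret bounds that~\cite{BGG24} deduce from their theorem follow with a smaller constant.
Moreover, our proof uses $A$ and $C$ only to see that $V=AC^2$ satisfies
\begin{equation}\label{eq:V}
    \inner{E_t^2}{X}\le V\qquad\text{for all $t$ and all $X\in\cK$}\ ,
\end{equation}
so $AC^2$ may be replaced in~\eqref{eq:main} by any such $V$.
For effects and channels one can take $V=1$, which improves the dependence on the dimension (Section~\ref{sec:apps}).

\subsubsection{Limitations}

The constant in~\eqref{eq:tuned} is not optimal.
Sharp trace-norm strong convexity gives $\sqrt2$ in place of $2\sqrt2$ through the general analysis of~\cite{McM17,Ora19}.
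We also assume, as do~\cite{BGG24}, that each minimization in the algorithm is solved exactly.

\subsection{Regret analysis}

The algorithm is Algorithm~2 of~\cite{BGG24}.
We state it in terms of its objective functions
\begin{equation}
    \Phi_t(X)=\eta\sum_{s=1}^t\inner{\nabla_s}{X}-S(X)\ ,\qquad t=0,1,\dots,T\ .
\end{equation}

\begin{algorithm}[H]
\caption{RFTL with the von Neumann entropy}\label{algo}
\begin{algorithmic}[1]
    \State $\omega_1\gets\argmin_{X\in\cK}\Phi_0(X)$.
    \For{$t=1,\dots,T$}
        \State Play $\omega_t$, then receive $E_t$ and $\ell_t$.
        \State $\nabla_t\gets g_tE_t$, where $g_t$ is a subderivative of $\ell_t$ at $\inner{E_t}{\omega_t}$.
        \State $\omega_{t+1}\gets\argmin_{X\in\cK}\Phi_t(X)$.
    \EndFor
\end{algorithmic}
\end{algorithm}

The analysis follows the optimal value $\Phi_t(\omega_{t+1})$ from round to round.
Suppose that the square root of the hypothesis moves a distance $\delta$ in round $t$.
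By Lemma~\ref{lem:mid}, the move raises the old objective by at least $\delta^2/2$.
By Lemma~\ref{lem:pred}, it lowers the new linear term by at most $2\eta B\sqrt V\,\delta$.
The net saving is therefore at most $2\eta^2B^2V$, whatever the value of $\delta$, and summing over the rounds gives~\eqref{eq:main}.
Sections~\ref{sec:lemmas} and~\ref{sec:proof} contain the complete argument.

\section{Preliminaries}

We write $\inner{X}{Y}=\Tr(X^*Y)$ for the Hilbert--Schmidt inner product, $\fnorm{X}=\sqrt{\inner{X}{X}}$ for the Frobenius norm, $\opnorm{X}$ for the operator norm and $I$ for the identity.
Functions act on Hermitian operators through their eigenvalues, with $0\ln0=0$.
The entropy is continuous on the positive semidefinite cone, so the minima in Algorithm~\ref{algo} are attained.

If $X=\sum_i x_iu_iu_i^*$ and $Y=\sum_j y_jv_jv_j^*$ are spectral decompositions in orthonormal bases, then multiplying out gives, for all scalar functions $f$ and $h$,
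\begin{equation}\label{eq:spectral}
    \Tr\bigl(f(X)h(Y)\bigr)=\sum_{i,j}|\inner{u_i}{v_j}|^2\,f(x_i)\,h(y_j)\ .
\end{equation}

\section{Quantum applications}\label{sec:apps}

Nothing in this section is needed for Theorem~\ref{thm:main}.
Suppose that $0\le E_t\le I$ and that $\inner{E_t}{X}\le1$ for all $X\in\cK$.
Then $E_t^2\le E_t$, so~\eqref{eq:V} holds with $V=1$, and a suitable step size gives $\regret\le2BD\sqrt{2T}$.
Write $d=\dim(\cX)$ and $d'=\dim(\cY)$, where $\cY$ is a second complex Euclidean space.

\begin{corollary}[Learning effects]
If $\cK=\{X:0\le X\le I_{\cX}\}$ and the co-objects are density operators, then RFTL attains $\regret\le2B\sqrt{2dT/e}$.
\end{corollary}

\begin{proof}
We have $0\le E_t\le I$ and $\inner{E_t}{X}\le\Tr(E_t)=1$.
Since $0\le-x\ln x\le1/e$ on $[0,1]$, we also have $D^2\le d/e$.
\end{proof}

\begin{corollary}[Learning channels]
Let $\cK=\{J\ge0:\Tr_{\cY}(J)=I_{\cX}\}$ be the set of Choi matrices on $\cY\otimes\cX$.
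Let the co-objects be interactive measurements, that is, $0\le E_t\le I_{\cY}\otimes\sigma_t$ for density operators $\sigma_t$.
Then RFTL attains $\regret\le2B\sqrt{2d\ln(dd')\,T}$.
\end{corollary}

\begin{proof}
We have $0\le E_t\le I$ and $\inner{E_t}{J}\le\inner{\sigma_t}{\Tr_{\cY}(J)}=1$.
Also $S(J)=d\,S(J/d)-d\ln d$, and the entropy of the density operator $J/d$ lies in $[0,\ln(dd')]$.
Hence $D^2\le d\ln(dd')$.
\end{proof}

Both bounds are smaller than their counterparts in~\cite{BGG24} by a factor of at least $\sqrt d$.
Second moments as in~\eqref{eq:V} are familiar from mirror descent~\cite{HKS12}.
In that setting Sarkar~\cite{Sar26} used them to obtain the same saving for channels with product co-objects.

\section{Two inequalities for square roots}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:mid}]
Adding $\varepsilon I$ to $P$ and $Q$ and letting $\varepsilon\to0^+$, we may assume that both are positive definite.
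For $x,y>0$, the inequality $\ln z\le z-1$ gives
\begin{equation}
    x\ln x-x\ln y=-2x\ln\sqrt{y/x}\ \ge\ 2x-2\sqrt x\sqrt y\ .
\end{equation}
Let $M=(P+Q)/2$ and $X\in\{P,Q\}$.
The weights in~\eqref{eq:spectral} are nonnegative and do not depend on $f$ and $h$, so the scalar inequality yields
\begin{equation}
    \Tr(X\ln X)-\Tr(X\ln M)\ \ge\ 2\Tr(X)-2\Tr\bigl(\sqrt X\sqrt M\bigr)=\Tr(X-M)+\fnorm{\sqrt X-\sqrt M}^2\ .
\end{equation}
Add the cases $X=P$ and $X=Q$.
Since $P+Q=2M$, we obtain
\begin{equation}
    2S(M)-S(P)-S(Q)\ \ge\ \fnorm{\sqrt P-\sqrt M}^2+\fnorm{\sqrt Q-\sqrt M}^2\ \ge\ \frac12\fnorm{\sqrt P-\sqrt Q}^2\ ,
\end{equation}
where the last step is $\lVert a-b\rVert_2^2\le2\lVert a\rVert_2^2+2\lVert b\rVert_2^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pred}]
With $\Delta=\sqrt P-\sqrt Q$ we have $P-Q=\sqrt P\,\Delta+\Delta\sqrt Q$, and so
\begin{equation}
    \inner{E}{P-Q}=\inner{\sqrt P\,E}{\Delta}+\inner{E\sqrt Q}{\Delta}\ .
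\end{equation}
Apply Cauchy--Schwarz to each term, using $\fnorm{\sqrt P\,E}^2=\inner{E^2}{P}$ and $\fnorm{E\sqrt Q}^2=\inner{E^2}{Q}$.
\end{proof}

\section{Sublinear regret for positive semidefinite objects}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $V$ satisfy~\eqref{eq:V}.
Since $E_t^2\le C^2I$, we may take $V=AC^2$.

Fix $t\in\{1,\dots,T\}$ and put $P=\omega_t$, $Q=\omega_{t+1}$, $M=(P+Q)/2$ and $\delta=\fnorm{\sqrt P-\sqrt Q}$.
As $M\in\cK$, the choice of $\omega_t$ gives $\Phi_{t-1}(P)\le\Phi_{t-1}(M)$.
Therefore
\begin{equation}\label{eq:cost}
\begin{aligned}
    \Phi_{t-1}(Q)-\Phi_{t-1}(P)
    &\ge\Phi_{t-1}(P)+\Phi_{t-1}(Q)-2\Phi_{t-1}(M)\\
    &=2S(M)-S(P)-S(Q)\ \ge\ \tfrac12\delta^2\ ,
\end{aligned}
\end{equation}
where the linear terms cancel in the equality and the last step is Lemma~\ref{lem:mid}.
Since $\ell_t$ is $B$-Lipschitz, we have $|g_t|\le B$, and Lemma~\ref{lem:pred} gives
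\begin{equation}\label{eq:saving}
    \eta\inner{\nabla_t}{Q}\ge\eta\inner{\nabla_t}{P}-2\eta B\sqrt V\,\delta\ .
\end{equation}
Adding~\eqref{eq:cost} and~\eqref{eq:saving}, and using $\frac12\delta^2-k\delta\ge-\frac12k^2$ with $k=2\eta B\sqrt V$, we get
\begin{equation}
    \Phi_t(\omega_{t+1})-\Phi_{t-1}(\omega_t)\ge\eta\inner{\nabla_t}{\omega_t}-2\eta^2B^2V\ .
\end{equation}

Now sum over $t$.
For any $\varphi\in\cK$ we have $\Phi_T(\omega_{T+1})\le\Phi_T(\varphi)$ and $S(\omega_1)-S(\varphi)\le D^2$, so
\begin{equation}
    \eta\sum_{t=1}^T\inner{\nabla_t}{\omega_t}-2\eta^2B^2VT
    \ \le\ \Phi_T(\varphi)-\Phi_0(\omega_1)
    \ \le\ \eta\sum_{t=1}^T\inner{\nabla_t}{\varphi}+D^2\ .
\end{equation}
By the definition of a subderivative, $f_t(\omega_t)-f_t(\varphi)\le\inner{\nabla_t}{\omega_t-\varphi}$.
Hence
\begin{equation}
    \regret\le\frac{D^2}{\eta}+2\eta B^2VT\ .
\end{equation}
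This is~\eqref{eq:main} when $V=AC^2$, and~\eqref{eq:tuned} follows by substitution.

Finally, if $A$, $B$ or $C$ is zero, then every $f_t$ is constant on $\cK$.
If $D=0$, then $S$ is constant on $\cK$, and Lemma~\ref{lem:mid} shows that $\cK$ is a single point.
In each of these cases $\regret=0$.
\end{proof}

\end{document}
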